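# A Nearly Tight √N Speedup from Poisson Asynchrony for Convex Objectives with Lipschitz Hessians on Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $N$ nodes minimizes the average of private convex functions with $\Gamma$-Lipschitz gradients over a set of diameter $D$. As in the model of Rabbat and Tsianos, node $i$ has a Poisson clock of rate $\lambda_i$. Each gradient evaluation occupies the whole interval between two ticks. In the worst case over dimensions, synchronous methods need time of order $\lambda_{\min}^{-1}\sqrt{\Gamma D^2/\varepsilon}$ to reach accuracy $\varepsilon$. We ask how much of this time asynchrony can save when $\varepsilon\ll\Gamma D^2/N$. No algorithm on any network saves more than a factor of order $\sqrt N$, even on quadratics. On the complete network we construct an algorithm that saves a factor $N^{1/2-o(1)}$ on quadratics, and on all objectives with Lipschitz Hessians once $\varepsilon$ is below an explicit threshold. It uses push-only broadcasts and a global clock, and it does not know the rates. The saving occurs even when all rates are equal. With known rates and no assumption on the Hessians, we obtain a factor $N^{1/3-o(1)}$, or $N^{1/2-o(1)}$ if a tick can deliver two gradients.

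## I. INTRODUCTION

Each of $N$ nodes holds a convex function $f_i:\mathbb R^d\to\mathbb R$, which it can access only by evaluating gradients. Together the nodes must solve

$$\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^Nf_i(x)\qquad\text{subject to}\quad x\in\mathcal X. \tag{1}$$

Rabbat and Tsianos [1] study this problem when node $i$ works at the ticks of a Poisson clock of unknown rate $\lambda_i$. They weight each gradient by the time elapsed since the node's previous tick. Their theorem states that push-sum dual averaging then converges in expectation, but it gives no rate. A simulation with one slow node shows the method outpacing its synchronous counterpart.

We ask how large the advantage of asynchrony can be. There is a simple limit. The slowest node alone holds its term of (1), and that term can have smoothness $\Gamma/N$. The node may therefore have to evaluate about $\sqrt{\Gamma D^2/(N\varepsilon)}$ gradients, which is $\sqrt N$ times fewer than in synchronous accelerated gradient descent.

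This limit ignores staleness. While a typical gradient is being computed, about $N$ others are completed. Our main result is that the limit can nevertheless be nearly attained.

### A. Related Work

Later push-based methods for unequal update rates include [2], [3]. The methods of [4] gain from asynchrony by being robust to heterogeneous delays.

Optimal running times are known in models with fixed computation times [5], [6]. For private convex objectives whose average is $\Gamma$-smooth, the noise-free part of the optimal time is $\tau_{\max}\sqrt{\Gamma D^2/\varepsilon}$, where $\tau_{\max}$ is the largest computation time [6]. This is the synchronous time. Random computation times are studied in [7], where slow computations can be aborted, and in [8], which identifies regimes where synchronous stochastic gradient descent is nearly optimal. We go below the synchronous time by using the smoothness of each $f_i$ together with the randomness of the clocks.

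Sequential variance-reduced methods save a factor $\sqrt N$ in the *number* of gradients [9], and this is optimal [10]. They use each gradient, or batch of gradients, before requesting the next. Their analysis therefore does not give a $\sqrt N$ saving in time when evaluations are slow and cannot be interrupted. We know of no earlier result that does.

Our construction uses several known tools:

- variance reduction with one anchor [11] or nested anchors [12];
- inexact proximal acceleration [13], [14], in the contracting form of [15];
- recursion through a chain of better-conditioned problems, as in [16];
- reduction of a distributed problem to quadratic subproblems, as in [17].

The order of our lower bound for a single function is classical [18]. Our proof for randomized algorithms uses the Gaussian conditioning idea of [19].

### B. Contribution

For objectives with Lipschitz Hessians on the complete network, and for sufficiently small $\varepsilon$, we show that the dimension-free minimax expected time is

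$$\frac{N^{o(1)}}{\lambda_{\min}}\sqrt{\frac{\Gamma D^2}{N\varepsilon}}$$

for every vector of rates. The upper bound is the main new result. It rests on three points.

1. The nodes that tick twice within a short window form a random sample with up-to-date gradients. A sample of size $b$ costs time proportional to $\sqrt{b/N}$.
2. A recursion over sample sizes exploits this square-root cost.
3. Weights built from tick counts and elapsed times make every level of the recursion estimate the same function, although the rates are unknown.

Without the assumption on the Hessians our bounds do not match. We then show only that the exponent of $N$ in the best speedup lies between $1/3$ and $1/2$.

## II. MODEL AND PROBLEM SETUP

### A. Notation

Norms are Euclidean, or operator norms for matrices. Projection onto a closed convex set $Y$ is denoted by $\Pi_Y$. We write

$$B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad \operatorname{gap}_\phi(x)=\phi(x)-\min\phi,$$

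where the minimum is over the feasible set attached to $\phi$. Throughout, $N\ge3$. The symbol $S(N)$ stands for

$$\exp\big(C\sqrt{\log N\log\log N}\big)=N^{o(1)},$$

where the absolute constant $C$ may change between occurrences.

### B. Objective Functions

*Assumption 1:* The set $\mathcal X$ is closed and convex with diameter at most $D$. Each $f_i$ is convex and has a $\Gamma$-Lipschitz gradient on $\mathbb R^d$.

*Assumption 2:* Each $f_i$ has an $M$-Lipschitz Hessian on $\mathbb R^d$.

Quadratics satisfy Assumption 2 with $M=0$. Unlike [1], we impose smoothness outside $\mathcal X$ as well, and queries may lie outside $\mathcal X$. The constants $\Gamma$, $M$ and $D$ are known.

### C. Network Topology

The lower bound holds on every network, even if all information is shared instantly. The upper bounds are for the complete network, with each node broadcasting only at its own ticks. As in [1], messages are reliable, communication and arithmetic take no time, and nodes can read a global clock.

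### D. Asynchronous Time Model

The nodes have independent Poisson clocks of rates $\lambda_i>0$, and $\lambda_{\min}=\min_i\lambda_i$. At each tick, node $i$ receives $\nabla f_i$ at the point that it submitted at its previous tick, or at time zero. It then submits a new point. A submitted point cannot be changed.

This is the timing of update (7) in [1]. The compact form (11) in [1] also lets the query point change between ticks. All three of our theorems remain true in that more permissive model.

An algorithm may be randomized. It halts at a stopping time $T$ and outputs $\hat x\in\mathcal X$. It is *$\varepsilon$-accurate* on a class of problems if $\mathbb E f(\hat x)-\min_{\mathcal X}f\le\varepsilon$ for each of them. A *synchronous* algorithm works in rounds. In each round it requests all $N$ gradients at one common point and waits for all of them.

## III. ALGORITHM DESCRIPTION

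Every node broadcasts every answer it receives. All nodes therefore have the same information and can run the same deterministic computation. The only randomness comes from the clocks. Fix

$$m=\big\lceil e^{\sqrt{\log N\log\log N}}\big\rceil,\quad \eta=\frac1{288m^2},\quad J=\frac{288}{\eta},\quad r=\Big\lceil4m\log\frac4\eta\Big\rceil,\quad \mu_0=\frac\Gamma N .$$

### A. Collecting Gradients

A *full round* at $z$ has every node submit $z$ at its next tick. It ends when all nodes have answered.

A *calibration* waits until each node has ticked $q=\lceil C_0\log N\rceil$ times, where $C_0$ is a large absolute constant. It sets $\tau_i$ to $0.9/q$ times the time that node $i$ needed for these ticks. We call the calibration *accurate* if $3/4\le\lambda_i\tau_i\le1$ for all $i$.

A *probe* estimates a difference of gradients. It uses a base point $z$ at which a full round has been performed. Given $\mu\ge\mu_0$ and $x,x'\in\mathcal X$, set

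$$\rho=\sqrt{\frac{N\mu}{\Gamma}}\ge1,\qquad s=\frac{16J\max_i\tau_i}{\rho},\qquad \sigma=\frac{\mu}{(\mu+MD)\sqrt{J+\rho^2}}.$$

During the next $s$ units of time, every node submits $z+\sigma(x-x')$ whenever it ticks. If node $i$ ticks $n_i$ times in this window, the result is

$$\mathrm{Probe}(\mu,x,x')=\frac1N\sum_{i=1}^N\omega_i\,\frac{\nabla f_i(z+\sigma(x-x'))-\nabla f_i(z)}{\sigma},\qquad \omega_i=\frac{n_i(n_i-1)\tau_i^2}{s^2}. \tag{2}$$

A weight is nonzero only if $n_i\ge2$, and in that case the required answer has arrived.

### B. The Recursive Solver

Let $F$ be a smooth convex function, to be specified in the analysis. A *model problem at scale $\mu$* is

$$\min_{x\in Y}\ \phi(x)=B_F(x,y)+\langle c,x-y\rangle+\frac\mu2\|x-y\|^2, \tag{3}$$

where $Y\subseteq\mathcal X$ is closed and convex and $y\in Y$. We call $y$ the anchor.

If $\mu\ge2\Gamma/\eta$, the procedure $\mathrm{Solve}(\mu,Y,y,c)$ returns $\Pi_Y(y-c/\mu)$. Otherwise it sets $x=v=y$ and repeats the following $r$ times:

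$$\begin{aligned}
c'&=\mathrm{Probe}(\mu,x,y)+c+\mu(x-y)+(m-1)\mu(x-v),\\
x^+&=\mathrm{Solve}\big(m^2\mu,\ x+(Y-x)/m,\ x,\ c'\big),\\
(x,v)&\leftarrow\big(x^+,\ x+m(x^+-x)\big).
\end{aligned}\tag{4}$$

It then returns $x$. Both $x$ and $v$ remain in $Y$.

### C. The Outer Loop

Set

$$A=\frac{D^2}{2\varepsilon},\qquad K=\Big\lceil3\max\big\{\sqrt{\mu_0A},\,(MDA)^{1/3}\big\}\Big\rceil,\qquad A_k=A\,(k/K)^3 .$$

Start from $x_0=v_0\in\mathcal X$. In iteration $k=1,\dots,K$, define

$$a=A_k-A_{k-1},\qquad\theta=a/A_k,\qquad\mu=A_k/a^2,\qquad\kappa=1+\Gamma/\mu,$$

$$y=(1-\theta)x_{k-1}+\theta v_{k-1},\qquad Y=(1-\theta)x_{k-1}+\theta\mathcal X .$$

The iteration approximately minimizes $h(z)=f(z)+\frac\mu2\|z-y\|^2$ over $Y$. It repeats the following *attempt* until the test in step 3 is passed.

1. Calibrate, perform a full round at $y$, and set $z=\Pi_Y(y-\nabla f(y)/(\kappa\mu))$.
2. Repeat $\lceil8\log(8\kappa^2)\rceil$ times: perform a full round at $z$, make $z$ the base point, and replace $z$ by $\mathrm{Solve}(\mu,Y,z,\frac12\nabla h(z))$.
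3. Perform a full round at $z$ and test whether

$$\max_{z'\in Y}\Big\{\langle\nabla f(z),z-z'\rangle-\frac\mu2\|z'-y\|^2\Big\}\le0. \tag{5}$$

The test takes one projection. Once it is passed, set $x_k=z$ and $v_k=\Pi_{\mathcal X}(v_{k-1}-a\nabla f(z))$. The output is $x_K$.

## IV. CHALLENGES OF SAMPLE-SIZE SELECTION

This section is informal motivation and is not used in the proofs. Suppose all rates equal one. A window of length $s\le1$ yields about $Ns^2$ up-to-date gradients, so a batch of size $b$ costs time about $\sqrt{b/N}$.

On a subproblem of condition number $\kappa$, accelerated variance reduction with a fixed batch size takes about $\sqrt\kappa+\kappa/b$ steps. The best choice is $b=\sqrt\kappa$, which costs time $\kappa^{3/4}/\sqrt N$. This fits within the time of a full round only when $\kappa\lesssim N^{2/3}$. Solving the subproblem replaces about $\sqrt\kappa$ synchronous rounds, so this approach stalls at a speedup of $N^{1/3}$.

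The recursion (4) instead uses about $\sqrt{\kappa/b}$ batches of each size $b$ in a geometric sequence. Each size costs total time $\sqrt{\kappa/N}$, which allows $\kappa\approx N$.

Small batches suffice because a probe measures only the change in the gradient since the most recent anchor. Measuring such a change directly takes two answers from one node, hence three ticks, and three ticks in a short window are much rarer than two. Formula (2) obtains the change from a single answer. This is where Assumption 2 is needed.

## V. CONVERGENCE RESULTS

*Theorem 1 (lower bound):* Let $\varepsilon\le2^{-22}\Gamma D^2/N$. Consider any algorithm, on any network, that is $\varepsilon$-accurate for quadratic objectives satisfying Assumption 1 in every dimension. On some such problem,

$$\mathbb ET\ge\frac{2^{-15}}{\lambda_{\min}}\sqrt{\frac{\Gamma D^2}{N\varepsilon}}.$$

For synchronous algorithms the bound holds with $N\varepsilon$ replaced by $\varepsilon$.

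*Theorem 2 (upper bound):* Let Assumptions 1 and 2 hold, and let the network be complete. The algorithm of Section III, which does not know the rates, satisfies $f(x_K)-\min_{\mathcal X}f\le\varepsilon$ almost surely, and

$$\mathbb ET\le\frac{S(N)}{\lambda_{\min}}\left(1+\sqrt{\frac{\Gamma D^2}{N\varepsilon}}+\Big(\frac{MD^3}{\varepsilon}\Big)^{1/3}\right).$$

In the range of Theorem 1, the two bounds agree up to $S(N)$ whenever $M^2\varepsilon\le(\Gamma/N)^3$. This condition always holds for quadratics. The worst-case speedup over every synchronous algorithm is then at least $N^{1/2-o(1)}$, whatever the rates.

*Theorem 3 (no assumption on the Hessians):* Let Assumption 1 hold, let the network be complete, and let the rates be known. Accuracy $\varepsilon$ can be reached almost surely with

$$\mathbb ET\le\frac{S(N)}{\lambda_{\min}}\left(1+\frac1{N^{1/3}}\sqrt{\frac{\Gamma D^2}{\varepsilon}}\right).$$

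If a node may submit two points at a tick and receive both gradients at its next tick, then $N^{1/3}$ can be replaced by $N^{1/2}$.

## VI. PROOFS

### A. Proof of Theorem 1

Put

$$k=\Big\lfloor2^{-11}\sqrt{\Gamma D^2/(N\varepsilon)}\Big\rfloor\ge1,\qquad d=5k+2,\qquad\gamma=\frac D{64\sqrt d}.$$

Let $\mathcal X$ be the ball of radius $D/2$ about the origin. Let $G$ be a $(d-1)\times d$ matrix of independent standard Gaussians, and define

$$Q(x)=\tfrac12\|Gx\|^2-\gamma\langle e_1,x\rangle .$$

A slowest node holds $\Gamma Q/(16d)$, and all other nodes hold zero. This problem is admissible when $\|G\|\le4\sqrt d$. By the standard bound $\Pr(\|G\|>2\sqrt d+t)\le e^{-t^2/2}$, it is inadmissible with probability at most $e^{-2d}$.

*The optimal value.* The kernel of $G$ is spanned by a uniformly random unit vector. The first coordinate of that vector has density at most $\sqrt{d/(2\pi)}$, so its absolute value is at least $1/(8\sqrt d)$ with probability at least $9/10$. On this event,

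$$\min_{\mathcal X}Q\le-\frac{\gamma D}{16\sqrt d}=-4\gamma^2. \tag{6}$$

*What $k$ queries can achieve.* Consider any $k$ adaptive queries. Let $V_j$ be the span of the first $j$, padded if necessary so that the spaces are nested and $\dim V_j=j$. After $j$ queries, reveal $G$ on $V_j$ and $G^\top$ on $W_j=GV_j$. This information determines all answers so far.

Given this history, the remaining block of $G$, from $V_j^\perp$ to $W_j^\perp$, is standard Gaussian. To see this by induction, let $v\perp V_j$ be the next unit direction. The new information consists of the projection $g$ of $Gv$ on $W_j^\perp$ and the vector

$$G^\top g=\|g\|^2v+\|g\|\zeta,\qquad\zeta\in V_{j+1}^\perp .$$

In suitable orthonormal bases, this reveals one column of the block and then the rest of one row. Thus $g$ and $\zeta$ are independent standard Gaussian vectors of dimension $d-j-1$, and the remaining block is again standard Gaussian.

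Let $r_j\perp V_j$ be the gradient of $Q$ at its minimizer over $V_j$, and let $\alpha=\langle r_j,v\rangle$. Choose $p\in v+V_j$ with $Gp=g$. Since $Gp\perp GV_j$, the minimizer over $V_{j+1}$ is obtained by adding $-\alpha p/\|g\|^2$. Hence

$$\min_{V_j}Q-\min_{V_{j+1}}Q=\frac{\alpha^2}{2\|g\|^2},\qquad r_{j+1}=r_j-\alpha v-\frac{\alpha\zeta}{\|g\|}.$$

For $j<k$ we have $\mathbb E\|g\|^{-2}=1/(d-j-3)\le1/(4k)$. Conditionally on the history,

$$\mathbb E\|r_{j+1}\|^2=\|r_j\|^2+\frac{2\alpha^2}{d-j-3}\le\Big(1+\frac1{2k}\Big)\|r_j\|^2 .$$

Since $\|r_0\|=\gamma$, it follows that $\mathbb E\|r_j\|^2\le2\gamma^2$ for $j\le k$. Summing the decreases gives $\mathbb E[-\min_{V_k}Q]\le\gamma^2/4$. By Markov's inequality, with probability at least $7/8$,

$$\min_{V_k}Q\ge-2\gamma^2. \tag{7}$$

*Conclusion.* Suppose $\mathbb ET\le k/(5\lambda_{\min})$ on every admissible problem. By optional stopping, the slow node receives at most $k/5$ answers in expectation. It therefore receives $k$ or more with probability at most $1/5$.

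Condition on the clocks and the algorithm's random seed, which are independent of $G$. Apply (7) to the slow node's first $k-1$ queries, followed by the output if the algorithm halts before the $k$th answer. Any undefined query is taken to be zero.

With overall probability at least $1-e^{-2d}-\frac1{10}-\frac18-\frac15>\frac12$, the problem is admissible, (6) and (7) hold, and $\hat x\in V_k$. The error is then at least

$$\frac{\Gamma}{16dN}\cdot2\gamma^2=\frac{\Gamma D^2}{2^{15}Nd^2}.$$

Since $d\le7k$, some admissible problem has expected error greater than $2^{-22}\Gamma D^2/(Nk^2)\ge\varepsilon$. This is a contradiction. Hence $\mathbb ET>k/(5\lambda_{\min})$ on some admissible problem, which gives the stated bound.

For a synchronous algorithm, give $\Gamma Q/(16d)$ to every node. Each round is then one query and needs at least one tick of the slowest node. The same argument applies without the factor $1/N$. ∎

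### B. Accuracy of a Probe

Let $F=\frac1N\sum_iF_i$, where each $F_i$ is convex with a $\Gamma$-Lipschitz gradient. We call probes *valid for $(F_i)$* if, conditionally on the past, the error $\xi=\mathrm{Probe}(\mu,x,x')-(\nabla F(x)-\nabla F(x'))$ satisfies

$$\mathbb E\|\xi\|^2\le\frac\mu J\left(\frac1{\Gamma N}\sum_{i}\|\nabla F_i(x)-\nabla F_i(x')\|^2+\mu\|x-x'\|^2\right). \tag{8}$$

*Lemma 1:* Let Assumptions 1 and 2 hold, and suppose the calibration is accurate. Put $w_i=(\lambda_i\tau_i)^2\in[\frac12,1]$ and $H_i=\nabla^2f_i(z)$. Then the probes (2) are valid for $F_i(x)=\frac{w_i}2\langle x,H_ix\rangle$ at every scale $\mu\ge\mu_0$.

The weights $w_i$ do not depend on $\mu$, so all levels of the recursion see the same function $F$.

*Proof:* By the strong Markov property, the counts $n_i$ are conditionally independent Poisson variables. Their means are $t_i=\lambda_is\ge12J/\rho$. The variable $n_i(n_i-1)$ has mean $t_i^2$ and variance $4t_i^3+2t_i^2$. Hence

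$$\mathbb E\omega_i=w_i,\qquad\operatorname{Var}\frac{\omega_i}{w_i}=\frac4{t_i}+\frac2{t_i^2}\le\nu:=\frac{\rho^2}{2J}.$$

Write $\delta=x-x'$. The difference quotient in (2) equals $H_i\delta+b_i$, where $\|b_i\|\le M\sigma D\|\delta\|/2$. Therefore

$$\xi=\frac1N\sum_i(\omega_i-w_i)H_i\delta+\frac1N\sum_i\omega_ib_i .$$

Use independence for the first sum and convexity of the squared norm for the second. This gives

$$\mathbb E\|\xi\|^2\le\frac{2\nu}{N^2}\sum_i\|w_iH_i\delta\|^2+\frac{1+\nu}2M^2\sigma^2D^2\|\delta\|^2 .$$

Here $2\nu/N^2=\mu/(J\Gamma N)$. By the choice of $\sigma$, the last term is at most $\mu^2\|\delta\|^2/J$. ∎

### C. Analysis of the Recursive Solver

*Lemma 2:* Let $\mu_0\ge\Gamma/N$. Suppose that at every scale $\mu\in[\mu_0,2\Gamma/\eta)$, probes are valid for $(F_i)$ and last at most $s_0\sqrt{\mu_0/\mu}$. On any model problem (3) with $\mu\ge\mu_0$, Solve takes time at most $S(N)s_0$, and its output $\hat x$ satisfies

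$$\mathbb E\operatorname{gap}_\phi(\hat x)\le\eta\operatorname{gap}_\phi(y). \tag{9}$$

The time bound holds whether or not the probes are valid.

*Proof:* We prove (9) by induction on the depth of the recursion.

*Base case.* Let $\mu\ge2\Gamma/\eta$. The output minimizes $\phi-B_F(\cdot,y)$, which lies below $\phi$ and is $\mu$-strongly convex. Thus

$$\operatorname{gap}_\phi(\hat x)\le B_F(\hat x,y)\le\frac\Gamma2\|\hat x-y\|^2,\qquad \phi(y)-\phi(\hat x)\ge\frac{\mu-\Gamma}2\|\hat x-y\|^2 .$$

Since $\Gamma/(\mu-\Gamma)\le\eta$, (9) follows.

*One step of the recursion.* Let $u$ minimize $\phi$ over $Y$. Put $\vartheta=1/m$ and

$$\Delta=\operatorname{gap}_\phi(y),\qquad\Psi=\operatorname{gap}_\phi(x)+\frac\mu2\|v-u\|^2 .$$

Initially $\Psi\le2\Delta$. Fix one step of (4) and condition on its past. On $Y'=x+(Y-x)/m$, define $V(p)=x+m(p-x)$ and

$$\psi(p)=\phi(p)+\frac{\mu\vartheta(1-\vartheta)}2\|V(p)-x\|^2+\frac{\mu(1-\vartheta)}2\|V(p)-v\|^2 .$$

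The function $\psi-F$ is quadratic with Hessian $m^2\mu I$. Moreover, $\nabla\psi(x)=c'-\xi$, where $\xi$ is the probe error. Up to an additive constant, the recursive call therefore receives the model problem $\tilde\psi=\psi+\langle\xi,\cdot\rangle$.

Let $p^*$ minimize $\psi$ over $Y'$, and let $\bar u=(1-\vartheta)x+\vartheta u$. Strong convexity of $\psi$, followed by strong convexity of $\phi$, gives

$$\psi(p^*)+\frac\mu2\|V(p^*)-u\|^2\le\psi(\bar u)\le\phi(u)+(1-\vartheta)\Psi .$$

Put $e=\operatorname{gap}_\psi(x^+)$. Then

$$\phi(x^+)\le\psi(p^*)+e,\qquad\frac\mu2\|V(x^+)-V(p^*)\|^2\le e.$$

Combine these bounds using $\psi(p^*)\ge\phi(u)$ and the inequality $\|b+b'\|^2\le(1+\frac\vartheta2)\|b\|^2+(1+2m)\|b'\|^2$. The new potential satisfies

$$\Psi^+\le\Big(1+\frac\vartheta2\Big)(1-\vartheta)\Psi+(2+2m)e\le\Big(1-\frac1{2m}\Big)\Psi+3me. \tag{10}$$

*Bounding $e$.* Since $\psi\ge\phi$,

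$$\operatorname{gap}_\psi(x)\le\operatorname{gap}_\phi(x)+\mu\|x-u\|^2+\mu\|v-u\|^2\le3\Psi .$$

For every $p\in Y'$, Young's inequality and strong convexity give

$$\operatorname{gap}_\psi(p)\le\operatorname{gap}_{\tilde\psi}(p)+\|\xi\|\,\|p-p^*\|\le\operatorname{gap}_{\tilde\psi}(p)+\frac{\|\xi\|^2}{m^2\mu}+\frac12\operatorname{gap}_\psi(p).$$

So $\operatorname{gap}_\psi\le2\operatorname{gap}_{\tilde\psi}+2\|\xi\|^2/(m^2\mu)$. The same holds with $\psi$ and $\tilde\psi$ exchanged. Applying the induction hypothesis conditionally on $\xi$, we obtain

$$\mathbb Ee\le12\eta\Psi+\frac{3\,\mathbb E\|\xi\|^2}{m^2\mu}. \tag{11}$$

To bound the probe error, we use two facts that hold for all $p\in Y$:

$$\|\nabla F_i(p)-\nabla F_i(u)\|^2\le2\Gamma B_{F_i}(p,u),\qquad B_F(p,u)+\frac\mu2\|p-u\|^2\le\operatorname{gap}_\phi(p).$$

The first is the standard inequality for smooth convex functions. The second follows from the optimality of $u$. Passing through $u$ in (8) now yields

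$$\mathbb E\|\xi\|^2\le\frac{4\mu}J(\Psi+\Delta). \tag{12}$$

*Contraction.* By (10)–(12) and the choice of $\eta$ and $J$,

$$\mathbb E\Psi^+\le\Big(1-\frac1{2m}+36m\eta+\frac{36}{mJ}\Big)\Psi+\frac{36\Delta}{mJ}\le\Big(1-\frac1{4m}\Big)\Psi+\frac{36\Delta}{mJ}.$$

After $r$ steps, the expected potential is at most $2\Delta\exp(-r/(4m))+144\Delta/J\le\eta\Delta$. This proves (9).

*Time.* Only probes take time. Level $j\ge0$ makes $r^{j+1}$ probes, each lasting at most $s_0m^{-j}$. The number of levels that make probes is

$$\ell\le1+\frac{\log(2N/\eta)}{2\log m}=O\big(\sqrt{\log N/\log\log N}\big).$$

Since $r/m=O(\log m)$, the total time is at most $\ell\,r\,(r/m)^\ell s_0\le S(N)s_0$. ∎

### D. Analysis of the Outer Loop

*Lemma 3:* Under Assumption 1, the following hold.

1. In every iteration, $\mu\ge\mu_0$ and $M\theta D\le\mu$.
2. If the loop terminates, then $f(x_K)-\min_{\mathcal X}f\le\varepsilon$.
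3. Suppose each update $z\mapsto z^+$ in step 2 satisfies $\mathbb E\operatorname{gap}_h(z^+)\le\frac78\operatorname{gap}_h(z)$, conditionally on the past. Then the attempt passes (5) with probability at least $1/2$.

*Proof:* 1) Since $a\le3k^2A/K^3$, we have

$$\mu\ge\frac{K^2}{9A}\ge\mu_0,\qquad\frac{M\theta D}\mu=\frac{MDa^3}{A_k^2}\le\frac{27MDA}{K^3}\le1.$$

2) Let $x^*$ solve (1). Write $x_k=(1-\theta)x_{k-1}+\theta w$ with $w\in\mathcal X$, and put $g=\nabla f(x_k)$. Convexity gives

$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+af(x^*)+a\langle g,w-x^*\rangle .$$

Take $z'=(1-\theta)x_{k-1}+\theta v_k$ in (5) and multiply by $A_k$. Since $A_k\mu\theta^2=1$, this gives

$$a\langle g,w-v_k\rangle\le\tfrac12\|v_k-v_{k-1}\|^2.$$

The projection defining $v_k$ gives

$$a\langle g,v_k-x^*\rangle\le\tfrac12\|v_{k-1}-x^*\|^2-\tfrac12\|v_k-x^*\|^2-\tfrac12\|v_k-v_{k-1}\|^2 .$$

Adding the three inequalities shows that $A_k(f(x_k)-f(x^*))+\frac12\|v_k-x^*\|^2$ is nonincreasing. The final error is at most $D^2/(2A)=\varepsilon$.

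3) The function $h$ is $\mu$-strongly convex and $\kappa\mu$-smooth. Let $z^*$ be its minimizer over $Y$, and let $R=\|y-z^*\|$. The projected gradient step in step 1 leaves a gap of at most $\kappa\mu R^2/2$. Step 2 divides this bound by at least $8\kappa^2$ in expectation. By Markov's inequality, with probability at least $1/2$,

$$\operatorname{gap}_h(z)\le\frac{\mu R^2}{8\kappa}.$$

On this event $\|z-z^*\|\le R/2$, so $\|z-y\|\ge R/2$. For $z'\in Y$, apply the smoothness bound at the point $z+(z'-z)/\kappa$. It yields

$$\langle\nabla h(z),z-z'\rangle-\frac\mu2\|z'-z\|^2\le\kappa\operatorname{gap}_h(z)\le\frac\mu2\|z-y\|^2 .$$

Substituting $\nabla h(z)=\nabla f(z)+\mu(z-y)$ turns this into (5). ∎

### E. Proof of Theorem 2

The variable $\lambda_i\tau_i/0.9$ is a mean of $q$ independent standard exponentials. By a Chernoff bound and a union bound, a calibration is accurate with probability at least $1/2$ when $C_0$ is large enough.

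Condition on an accurate calibration, and consider one update in step 2. Let $\phi$ be the model problem passed to Solve, with $F$ as in Lemma 1. Put $H=\nabla^2f(z)$ and $H_w=\frac1N\sum_iw_iH_i$. Then $H/2\preceq H_w\preceq H$, and

$$2\phi(z+\delta)=\langle\nabla h(z),\delta\rangle+\langle\delta,H_w\delta\rangle+\mu\|\delta\|^2 .$$

If $z+\delta\in Y$, then $\|\delta\|\le\theta D$. By Lemma 3, the second-order Taylor remainder of $f$ is then at most $M\|\delta\|^3/6\le\mu\|\delta\|^2/4$ in absolute value. Comparing terms gives

$$8\phi(z+\delta/4)\le h(z+\delta)-h(z)\le2\phi(z+\delta).$$

The left inequality shows that $\min_Y\phi\le-\operatorname{gap}_h(z)/8$. Since $\phi(z)=0$, the right inequality and Lemmas 1 and 2 give

$$\mathbb Eh(z^+)-h(z)\le2(1-\eta)\min_Y\phi\le-\tfrac18\operatorname{gap}_h(z).$$

By Lemma 3, each attempt therefore succeeds with probability at least $1/4$, conditionally on its past.

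It remains to bound the duration of an attempt. The expected wait for every clock to tick once is at most $(1+\log N)/\lambda_{\min}$. Hence full rounds, calibrations and $\max_i\tau_i$ all have expectation $O(\log^2N/\lambda_{\min})$. By Lemma 2 with $s_0=16J\max_i\tau_i$, a call to Solve lasts at most $S(N)\max_i\tau_i$, even after an inaccurate calibration.

Since $\kappa\le N+1$, an attempt makes $O(\log N)$ such calls and full rounds. Its conditional expected duration is thus at most $S(N)/\lambda_{\min}$. The expected number of attempts is at most $4K$, and

$$K=O\big(1+\sqrt{\mu_0D^2/\varepsilon}+(MD^3/\varepsilon)^{1/3}\big).$$

This proves the time bound. Accuracy follows from Lemma 3. ∎

### F. Proof of Theorem 3

Omit the calibration, set $M=0$ in the definition of $K$, and take $F_i=f_i$. In step 2, pass $\nabla h(z)$ to Solve in place of $\frac12\nabla h(z)$. The model problem is now exactly $h-h(z)$. Replace (2) by

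$$\frac1N\sum_i\omega_i\big(\nabla f_i(x)-\nabla f_i(x')\big).$$

These probes satisfy (8) whenever the $\omega_i$ are conditionally independent with mean one and variance at most $\rho^2/J$. As before, write $t_i=\lambda_is$.

*Two gradients per tick.* Keep $\mu_0=\Gamma/N$. Each node submits $x$ and $x'$ together. Take

$$s=\frac{6J}{\lambda_{\min}\rho},\qquad\omega_i=\frac{n_i(n_i-1)}{t_i^2}.$$

The variance is $4/t_i+2/t_i^2\le\rho^2/J$. Lemma 2 applies with $s_0=6J/\lambda_{\min}$.

*One gradient per tick.* Set $\mu_0=\Gamma N^{-2/3}$. Each node submits $x$ at its first tick in the window and $x'$ at its second. Take

$$s=\frac{33J}{\lambda_{\min}\rho^{2/3}},\qquad\omega_i=\frac{n_i(n_i-1)(n_i-2)}{t_i^3}.$$

A weight is nonzero only if both answers have arrived. Its mean is one, and its variance is $9/t_i+18/t_i^2+6/t_i^3\le\rho^2/J$. Since $\rho^{-2/3}=\sqrt{\mu_0/\mu}\,(\mu/\Gamma)^{1/6}$, Lemma 2 applies with $s_0=33J(2/\eta)^{1/6}/\lambda_{\min}$.

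In both cases $s_0\le S(N)/\lambda_{\min}$, and (9) supplies the hypothesis of part 3 of Lemma 3. As in the previous proof, $\mathbb ET\le S(N)K/\lambda_{\min}$, now with $K=O(1+\sqrt{\mu_0D^2/\varepsilon})$. ∎

## VII. CONCLUSIONS

On the complete network, for objectives with Lipschitz Hessians and small enough $\varepsilon$, stale gradients cost at most a factor $N^{o(1)}$. Up to that factor, the whole problem can be solved in the time that the slowest node may need for its own term.

The Poisson assumption is described in [1] as inessential to the convergence analysis, but it does matter for the optimal time. If every evaluation lasts exactly $1/\lambda$, then time $t$ allows at most $\lambda t$ adaptive rounds. Lower bounds for parallel optimization in high dimension [20] then rule out more than a constant-factor speedup for general smooth convex objectives. With exponential times of the same mean, Theorem 3 gives a polynomial one.

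Three questions remain open: whether the factor $S(N)$ can be removed, what the optimal time is on sparse networks, and whether the exponent $1/3$ in Theorem 3 can be raised to $1/2$ with one gradient per tick.
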